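# GLOBAL ACCELERATION OF NONLINEAR RESTRICTED ADDITIVE SCHWARZ BY A CONSTRAINED ANDERSON METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Walker and Ni [*SIAM J. Numer. Anal.*, 49 (2011), pp. 1715–1735] observed that Anderson acceleration greatly speeds up the nonlinear restricted additive Schwarz (RAS) iteration, and they pointed out the absence of convergence guarantees. We prove a global acceleration theorem for semilinear systems with a symmetric positive definite M-matrix and an arbitrary maximal monotone diagonal nonlinearity. Obstacle problems are included. The method is Anderson acceleration of depth one, with its coefficient confined to an interval, applied to a fixed block of anchored RAS sweeps. With suitable parameters it converges from every initial point in $O(\sqrt\kappa)$ sweeps, up to a logarithm, where $\kappa$ is the condition number bound of classical additive Schwarz for the linear part. The implied constant depends on two measures of the overlap and not on the nonlinearity. The order $\sqrt\kappa$ is optimal among methods that combine sweeps linearly, whereas unaccelerated RAS can need order $\kappa$. For uniformly elliptic difference operators with mesh size $h$, cubic subdomains of size $H$, and overlap $\delta\le H/3$, the count is $O((H\delta)^{-1/2}\log(1/(h\epsilon)))$ for relative error $\epsilon$. The proof shows that the nonlinear RAS residual is an approximate negative subgradient of the energy in a fixed inner product, which the algorithm never computes.

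**Key words.** Anderson acceleration, restricted additive Schwarz, nonlinear domain decomposition, global convergence, obstacle problems, M-matrices

**AMS subject classifications.** 65H10, 65N55, 65K15

## 1. Introduction.

Our subject is the following class of semilinear systems. We call the indices $1,\dots,n$ *nodes* and write $x(j)$ for the components of a vector $x$.

**Problem SL.** Given a symmetric positive definite $A\in\mathbb R^{n\times n}$ with nonpositive off-diagonal entries, and proper closed convex functions $\Phi_j:\mathbb R\to\mathbb R\cup\{+\infty\}$, find $x$ such that

$$-(Ax)(j)\in\partial\Phi_j(x(j)) \tag{1.1}$$

at every node $j$.

The unique solution $x_*$ minimizes the energy

$$E(x)=\tfrac12x^TAx+\sum_j\Phi_j(x(j)).$$

A right-hand side can be absorbed into the $\Phi_j$. Examples include standard difference approximations of $-\nabla\cdot(a\nabla u)+\varphi(u)=b$ with nondecreasing $\varphi$, obstacle problems, and implicit time steps for the Stefan problem.

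For a set $W$ of nodes, let $S_W(y)$ be the unique vector that equals $y$ outside $W$ and satisfies (1.1) on $W$. Partition the nodes into sets $D_i$, choose subdomains $\Omega_i\supseteq D_i$, and let $\chi_i$ be the diagonal indicator matrix of $D_i$. The nonlinear RAS map and its residual are

$$g(y)=\sum_i\chi_iS_{\Omega_i}(y),\qquad f(y)=g(y)-y .$$

One evaluation of $g$, called a *sweep*, consists of independent subdomain solves.

> **Algorithm RAS. Nonlinear Restricted Additive Schwarz.**
>
> From an initial vector $x_0$, compute $x_{k+1}=g(x_k)$ for $k\ge0$.

This iteration is robust but slow. Walker and Ni [23] applied Anderson acceleration [1] to it and found large gains on both linear and nonlinear problems. Their theory identifies untruncated Anderson acceleration with GMRES in the linear case. It leaves open whether mixing nonlinear sweeps can reduce the order of the iteration count, particularly far from the solution. We show that it can for Problem SL, using the following variant.

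> **Algorithm CAA. Constrained Anderson Acceleration of RAS.**
>
> Choose $x_0$, $s>0$, an integer $J\ge1$, and $0<q_0\le q_1\le1$.
>
> For any $x$, define $G(x)=x+sf(y_J)$, where $y_0=x$ and
> $$y_{t+1}=\frac{x+s\,g(y_t)}{1+s}. \tag{1.2}$$
> Put $x_1=G(x_0)$ and write $F_k=G(x_k)-x_k$. For $k\ge1$:
>
> 1. Choose $\beta_k\in[1-q_1,1-q_0]$ to minimize $\|(1+\beta_k)F_k-\beta_kF_{k-1}\|_2$.
> 2. Put $x_{k+1}=(1+\beta_k)G(x_k)-\beta_kG(x_{k-1})$.

The algorithm accesses the problem only through $g$ and stores a fixed number of vectors. Each step costs $J+1$ sweeps.

Since [23], local convergence of Anderson acceleration has been proved for contractions under a bound on the coefficients (Toth and Kelley [22]). Improved local estimates are given by Evans et al. [8] and by Lerman and Zhang [10]. Globally, the unmodified method can cycle (Mai and Johansson [12]) or diverge (Quartz, Liu, and De Sterck [18]). Safeguards can restore convergence, as in Zhang, O'Donoghue, and Boyd [24]. However, contractivity alone cannot yield a dimension-independent improvement of the linear rate (Park and Ryu [17]), so a global acceleration theorem needs further structure.

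For RAS, introduced by Cai and Sarkis [2], the difficulty is that $g$ is not self-adjoint in the energy inner product even for linear problems. Convergence follows from maximum principles (Lions [11], Frommer and Szyld [9]), and fast linear convergence has been proved with spectral coarse spaces (Strehlow, Ma, and Scheichl [20]). See Dolean et al. [6] for a recent account and Chaouqui et al. [4] for nonlinear RAS. For classical additive Schwarz on convex problems, Tai and Xu [21] and Park [15] prove unaccelerated rates, and Park [16] demonstrates the benefit of momentum numerically. Chambolle and Pock [3] prove acceleration for block methods that are exact proximal gradient iterations. That description does not apply to overlapping RAS. We know of no published global accelerated rate for nonlinear RAS with overlap.

Section 2 establishes the structure that we need, an approximate subgradient inequality for $f$. Section 3 derives the global rate and shows that its order is optimal. That section uses ideas from optimization: the inner iteration and the definition of $G$ form a hybrid proximal extragradient step in the sense of Solodov and Svaiter [19], and the use of momentum follows Nesterov [14] and Monteiro and Svaiter [13]. Section 4 discusses the parameters and the insertion of unconstrained Anderson steps. Section 5 bounds the constants for elliptic problems.

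Throughout, $\|z\|_A^2=z^TAz$, and $\mathbf 1$ is the vector of ones. Inequalities, absolute values, squares, quotients, and the product $\circ$ of vectors are componentwise.

## 2. Nonlinear RAS and the energy.

For a set $W$ of nodes, let $A_W^{-1}$ be the inverse of the corresponding principal submatrix, padded with zeros. This matrix is nonnegative. Put

$$P_W=A_W^{-1}A,\qquad \mathcal H_W=I-P_W .$$

Then $P_W$ is the $A$-orthogonal projection onto vectors supported in $W$. The harmonic extension $\mathcal H_W$ is nonnegative, and $\mathcal H_Wz$ depends only on the values of $z$ outside $W$.

Let $O$ be the *overlap*, the set of nodes that lie in more than one $\Omega_i$. Note that $\Omega_i\setminus O\subseteq D_i$. We write $A_i^{-1},P_i,\mathcal H_i$ when $W=\Omega_i$, and $P_i^\circ,\mathcal H_i^\circ$ when $W=\Omega_i\cap O$. With $\Theta_i$ the diagonal indicator matrix of the complement of $\Omega_i$, define

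$$T=\sum_i\chi_i\mathcal H_i,\qquad T^\circ=\sum_i\chi_i\mathcal H_i^\circ\Theta_i .$$

The matrix $T$ is the linear RAS iteration matrix for $A$. The matrix $T^\circ$ describes the part of the error that travels entirely through the overlap.

For $z\ge0$ we have $\mathcal H_iz=\mathcal H_i^\circ\mathcal H_iz\ge\mathcal H_i^\circ\Theta_iz$, so $0\le T^\circ\le T$. If $e>0$ and $Ae>0$, as holds for $e=A^{-1}\mathbf 1$, then

$$Te=e-\sum_i\chi_iA_i^{-1}Ae<e.$$

Hence both matrices have spectral radius less than one.

**Assumption 2.1.**

- $A$ and the $\Phi_j$ are as in Problem SL.
- $\omega\ge1$ satisfies $\|\sum_iz_i\|_A^2\le\omega\sum_i\|z_i\|_A^2$ whenever each $z_i$ is supported in $\Omega_i$.
- $C_0\ge1$ is such that every $z$ has a splitting $z=\sum_iz_i$ of this kind with $\sum_i\|z_i\|_A^2\le C_0^2\|z\|_A^2$.
- $e>0$ and $\Lambda\ge1$ satisfy $Ae>0$ and $(I-T^\circ)^{-1}e\le\Lambda e$.

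Such constants always exist and do not involve the $\Phi_j$. The number

$$\kappa=\omega C_0^2$$

is the usual condition number bound for classical additive Schwarz. Our estimates are useful when $\omega$ and $\Lambda$ stay bounded while $\kappa$ grows, as they do in section 5.

**Theorem 2.2.** *Under Assumption 2.1, there is an inner product $\langle x,z\rangle=\sum_j\pi(j)x(j)z(j)$, independent of the $\Phi_j$, in whose norm $g$ is nonexpansive and for which*

$$\frac{(Ae)(j)}{e(j)}\le\pi(j)\le a_{jj},\qquad \|z\|^2\le8\Lambda^2\kappa\|z\|_A^2 . \tag{2.1}$$

*Moreover, for every $y\in\mathbb R^n$ there is a point $\hat y$ such that*

$$\|\hat y-y\|\le6\omega\Lambda^2\|f(y)\| \tag{2.2}$$

*and, for all $z\in\mathbb R^n$,*

$$E(z)\ge E(\hat y)-\langle f(y),z-y\rangle+\frac{\|z-y\|^2}{64\Lambda^2\kappa}-28\omega\Lambda^2\|f(y)\|^2 . \tag{2.3}$$

*Remark 2.3.* The error term in (2.3) is quadratic in the residual, and its coefficient does not involve $\kappa$. This is what permits acceleration. In particular, there is no error of size $\|f(y)\|\,\|z-y\|$, although the linearization of $g$, where it exists, changes with $y$.

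*Proof.* Replace $x$ by $x/e$, $A$ by $\operatorname{diag}(e)A\operatorname{diag}(e)$, and $\Phi_j(t)$ by $\Phi_j(e(j)t)$. This change of variables commutes with the subdomain solves and preserves the energy, the constants, and the assertions. We may therefore take $e=\mathbf 1$.

Put $\rho=A\mathbf 1>0$ and define the nonnegative vectors

$$\pi=(I-T^T)^{-1}\rho,\qquad \psi_i=A_i^{-1}\chi_i\pi,\qquad \nu_i=\mathcal H_i^T\chi_i\pi .$$

In the stochastic interpretation of Schwarz methods [11], $\pi$ is an occupation measure of the chain with transition matrix $T$. The vector $\psi_i$ is supported in $\Omega_i$, the vector $\nu_i$ vanishes on $\Omega_i$, and

$$A\psi_i=\chi_i\pi-\nu_i,\qquad \sum_i\nu_i=T^T\pi=\pi-\rho,\qquad \sum_i\psi_i=\mathbf 1 . \tag{2.4}$$

The last identity holds because the first two give $A\sum_i\psi_i=\rho$.

We have $\pi\ge\rho$, and $\pi(j)=(A\psi_i)(j)\le a_{jj}$ for $j\in D_i$. The remaining part of (2.1) is proved in Lemma 2.5 below. By Lemma 2.4,

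$$|g(y)-g(y')|\le T|y-y'|.$$

Since $T\mathbf 1\le\mathbf 1$, we have $(Tz)^2\le T(z^2)$. Together with $T^T\pi\le\pi$, this shows that $g$ is nonexpansive.

We next extend $\|\cdot\|_A^2$ to collections of subdomain solutions. Let $\Gamma(v)=2v\circ Av-A(v^2)$. Expansion gives

$$\Gamma(v)(j)=\rho(j)v(j)^2+\sum_{l\ne j}|a_{jl}|\,(v(j)-v(l))^2 .$$

A *family* is a collection $\mathbf v=(y;v_1,v_2,\dots)$ with $v_i=y$ outside $\Omega_i$. On the linear space of families, define the positive semidefinite quadratic form

$$Q(\mathbf v)=\tfrac12\rho^T(y^2)+\tfrac12\sum_i\psi_i^T\Gamma(v_i).$$

We identify a vector $z$ with the family $(z;z,z,\dots)$. Then $Q(z)=\|z\|_A^2$. For every family, (2.4) yields

$$\begin{aligned}
\sum_i\psi_i^T(v_i\circ Av_i)
&=\tfrac12\sum_i\psi_i^T\Gamma(v_i)+\tfrac12\sum_i(\chi_i\pi-\nu_i)^T(v_i^2)\\
&=Q(\mathbf v)+\tfrac12\Big\|\sum_i\chi_iv_i\Big\|^2-\tfrac12\|y\|^2 .
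\end{aligned} \tag{2.5}$$

Now fix $y$, write $f=f(y)$, and let $\mathbf v$ be the family with $v_i=S_{\Omega_i}(y)$. Define

$$\hat y=\sum_i\psi_i\circ v_i,\qquad u=S_O(g(y)),\qquad R=\|y-u\| .$$

Thus $u$ is obtained from $g(y)$ by solving the nonlinear problem on the whole overlap. The rest of the argument rests on two claims.

*Claim 1.* For every $z$,

$$E(z)\ge E(\hat y)-\langle f,z-y\rangle+Q(\mathbf v-z)-\tfrac12\|\hat y-z\|_A^2 .$$

*Claim 2.* The vector $\hat y-u$ is supported in $O$, and

$$R\le2\Lambda\|f\|,\qquad Q(\mathbf v-u)\le\tfrac12R^2,\qquad \|\hat y-u\|_A^2\le\omega R^2 .$$

For Claim 1, the subgradient inequality at $j\in\Omega_i$ reads

$$\Phi_j(z(j))\ge\Phi_j(v_i(j))+(Av_i)(j)\,(v_i(j)-z(j)).$$

Multiply by $\psi_i(j)$ and sum over $i$ and $j$. Write $\Phi(z)=\sum_j\Phi_j(z(j))$. Jensen's inequality, followed by (2.5) for the family $\mathbf v-z$, gives

$$\begin{aligned}
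\Phi(z)-\Phi(\hat y)&\ge\sum_i\psi_i^T\big((v_i-z)\circ A(v_i-z)\big)+(\hat y-z)^TAz\\
&=Q(\mathbf v-z)+\tfrac12\|g(y)-z\|^2-\tfrac12\|y-z\|^2+(\hat y-z)^TAz .
\end{aligned}$$

The two middle terms sum to $-\langle f,z-y\rangle+\frac12\|f\|^2$. The last term equals

$$\tfrac12\|\hat y\|_A^2-\tfrac12\|z\|_A^2-\tfrac12\|\hat y-z\|_A^2.$$

Discarding $\frac12\|f\|^2$ proves Claim 1.

For Claim 2, put $r=y-u$ and $d_i=v_i-u$. Then $d_i=r$ outside $\Omega_i$, and $d_i=0$ on $\Omega_i\setminus O$. On $\Omega_i\cap O$, both $v_i$ and $u$ satisfy (1.1). Lemma 2.4 therefore gives

$$|d_i|\le\mathcal H_i^\circ\Theta_i|r|,\qquad d_i\circ Ad_i\le0\ \text{ on }\Omega_i . \tag{2.6}$$

Let $d=\sum_i\chi_id_i=f+r$. The first inequality in (2.6) implies $|r|\le|f|+T^\circ|r|$, so $|r|\le(I-T^\circ)^{-1}|f|$. By Lemma 2.5, $R\le2\Lambda\|f\|$.

The second inequality in (2.6), with (2.5) applied to $\mathbf v-u$, implies

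$$Q(\mathbf v-u)+\tfrac12\|d\|^2\le\tfrac12R^2 . \tag{2.7}$$

Finally, $\hat y-u=\sum_i\psi_i\circ d_i$ is supported in $O$. The symmetry of $A$ gives the familiar ground-state identity

$$\|\psi_i\circ d_i\|_A^2=(\psi_i\circ A\psi_i)^T(d_i^2)+\tfrac12\sum_{j\ne l}|a_{jl}|\psi_i(j)\psi_i(l)(d_i(j)-d_i(l))^2 .$$

By (2.4) and $0\le\psi_i\le\mathbf 1$, the right side is at most $(\chi_i\pi)^T(d_i^2)+\frac12\psi_i^T\Gamma(d_i)$. Summing and using (2.7), we obtain

$$\sum_i\|\psi_i\circ d_i\|_A^2\le\|d\|^2+Q(\mathbf v-u)\le R^2 .$$

The definition of $\omega$ completes the proof of Claim 2.

To combine the claims, put $\tau=\|u-z\|_A$. Claim 2 and the Cauchy–Schwarz inequality for $Q$ give

$$\begin{aligned}
Q(\mathbf v-z)-\tfrac12\|\hat y-z\|_A^2
&\ge\tau^2-\sqrt2\,\tau R-\tfrac12(\tau+\sqrt\omega R)^2\\
&\ge\tfrac14\tau^2-\big[(\sqrt2+\sqrt\omega)^2+\tfrac12\omega\big]R^2\\
&\ge\tfrac14\tau^2-\tfrac{13}2\omega R^2 .
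\end{aligned}$$

By (2.1), $\|z-y\|^2\le2R^2+16\Lambda^2\kappa\tau^2$. The last line is therefore at least

$$\frac{\|z-y\|^2}{64\Lambda^2\kappa}-7\omega R^2.$$

Claim 1 and $R\le2\Lambda\|f\|$ now give (2.3).

Since $\hat y-u$ is supported in $O$, Lemma 2.5 gives $\|\hat y-u\|\le2\Lambda\omega R$. Hence $\|\hat y-y\|\le3\Lambda\omega R$, which proves (2.2). ∎

**Lemma 2.4.** *Let $v$ and $v'$ satisfy (1.1) on $W$, and put $d=v-v'$. Then $d\circ Ad\le0$ on $W$, and $|d|\le\mathcal H_W|d|$.*

*Proof.* The first assertion is the monotonicity of $\partial\Phi_j$. Let $j\in W$. If $d(j)\ne0$, the sign pattern of $A$ gives

$$(A|d|)(j)\le\operatorname{sign}(d(j))\,(Ad)(j)\le0.$$

If $d(j)=0$, the sign pattern alone gives $(A|d|)(j)\le0$. Thus $|d|-\mathcal H_W|d|=A_W^{-1}A|d|\le0$. ∎

**Lemma 2.5.** *Let Assumption 2.1 hold with $e=\mathbf 1$, and let $\pi$ be as above. Then $\|(I-T^\circ)^{-1}\|\le2\Lambda$, and $\|z\|^2\le8\Lambda^2\kappa\|z\|_A^2$ for all $z$. If $z$ is supported in $O$, then $\|z\|^2\le4\Lambda^2\omega\|z\|_A^2$.*

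*Proof.* Put $m=(I-T^\circ)^{-1}\mathbf 1$. Then $\mathbf 1\le m\le\Lambda\mathbf 1$ and $T^\circ m=m-\mathbf 1$. If $z=b+T^\circ z$, the Cauchy–Schwarz inequality in each component gives

$$z^2\le\big(\tfrac12\mathbf 1+T^\circ m\big)\circ\big(2b^2+T^\circ(z^2/m)\big).$$

Divide by $m-\frac12\mathbf 1$, multiply by $\pi^T$, and use $\pi^TT^\circ\le\pi^T$. This yields

$$\sum_j\pi(j)z(j)^2\left(\frac1{m(j)-1/2}-\frac1{m(j)}\right)\le2\|b\|^2 .$$

The expression in parentheses is at least $1/(2\Lambda^2)$, so $\|z\|\le2\Lambda\|b\|$.

Next, $A_i^{-1}\operatorname{diag}(\chi_i\pi)$ is nonnegative with row sums $\psi_i\le\mathbf 1$, so its spectral radius is at most one. By the Rayleigh principle,

$$(\chi_i\pi)^T(w^2)\le\|w\|_A^2\quad\text{for }w\text{ supported in }\Omega_i . \tag{2.8}$$

Given $z$, let $z_i$ be any vectors supported in $\Omega_i$ that agree with $z$ on $\Omega_i\setminus O$. Then $\mathcal H_i^\circ z=\mathcal H_i^\circ\Theta_iz+\mathcal H_i^\circ z_i$, and consequently

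$$(I-T^\circ)z=\sum_i\chi_i\big(P_i^\circ z+\mathcal H_i^\circ z_i\big).$$

The two vectors in parentheses are supported in $\Omega_i$ and are $A$-orthogonal. From (2.8),

$$\|(I-T^\circ)z\|^2\le\sum_i\|P_i^\circ z\|_A^2+\sum_i\|z_i\|_A^2\le\omega\|z\|_A^2+\sum_i\|z_i\|_A^2 .$$

The last step follows from $\sum_i\|P_i^\circ z\|_A^2=z^TA\sum_iP_i^\circ z$, the Cauchy–Schwarz inequality, and the definition of $\omega$.

For general $z$, take the splitting in Assumption 2.1 and use $\omega+C_0^2\le2\kappa$. For $z$ supported in $O$, take $z_i=0$. In both cases the bound on $(I-T^\circ)^{-1}$ finishes the proof. ∎

## 3. Global convergence of the accelerated iteration.

We keep the norm of Theorem 2.2. By (2.1), converting a relative estimate in this norm to the Euclidean norm costs at most the factor

$$c_e=\left(\frac{\max_ja_{jj}}{\min_j\,(Ae)(j)/e(j)}\right)^{1/2}.$$

The following is the main result.

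**Theorem 3.1.** *Let Assumption 2.1 hold, and run Algorithm CAA with*

$$s\ge240\,\omega\Lambda^2,\qquad J\ge(1+s)\log(3s^2). \tag{3.1}$$

*Put $\eta=\frac1{20}\min\{q_0,\,1/(\kappa q_1)\}$. Then, for every $x_0\in\mathbb R^n$ and every $k\ge0$,*

$$\|x_k-x_*\|\le3\sqrt\kappa\,(1+\eta)^{-k/2}\|x_0-x_*\| . \tag{3.2}$$

*In particular, if $q_0=\frac12\kappa^{-1/2}$ and $q_1=\min\{1,2\kappa^{-1/2}\}$, then $\|x_k-x_*\|_2\le\epsilon\|x_0-x_*\|_2$ for $0<\epsilon<1$ whenever*

$$k\ge82\sqrt\kappa\,\log(3c_e\sqrt\kappa/\epsilon).$$

*Remark 3.2.* No derivative, Lipschitz constant, or growth bound of the nonlinearity enters the theorem. The proof allows any $\beta_k$ in the prescribed interval. Thus the guaranteed speed comes from the constraint, and the least-squares rule selects a coefficient within the safe range.

*Proof.* We first turn Theorem 2.2 into a statement about $G$.

*Claim.* For every $x$, with $F=G(x)-x$, there is a point $\hat y$ such that $\|\hat y-G(x)\|\le\frac18\|F\|$ and

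$$s\big(E(z)-E(\hat y)\big)\ge\langle F,G(x)-z\rangle+\frac{\|G(x)-z\|^2}{2\kappa}-\tfrac18\|F\|^2\quad\text{for all }z . \tag{3.3}$$

To prove this, put $y=y_J$, $f=f(y)$, and $w=G(x)-y$. Then $F=sf$ and $w=(1+s)(y_{J+1}-y_J)$. Since $g$ is nonexpansive, (1.2) is a contraction with factor $s/(1+s)$. By (3.1),

$$\|w\|\le\Big(\frac s{1+s}\Big)^Js\|f(x)\|\le\frac{\|f(x)\|}{3s}.$$

The residual map is 2-Lipschitz and $y-x=sf-w$, so

$$\|f(x)\|\le(1+2s)\|f\|+2\|w\|.$$

Since $s\ge3$, these inequalities give $\|w\|\le\|f\|$.

Take $\hat y$ from Theorem 2.2. By (2.2),

$$\|\hat y-G(x)\|\le7\omega\Lambda^2\|f\|\le\tfrac18\|F\|.$$

Substitute $y=G(x)-w$ in (2.3) and use $\|z-y\|^2\ge\frac12\|G(x)-z\|^2-\|w\|^2$. We obtain

$$E(z)-E(\hat y)\ge\langle f,G(x)-z\rangle+\frac{\|G(x)-z\|^2}{128\Lambda^2\kappa}-30\omega\Lambda^2\|f\|^2 .$$

Multiplication by $s$ proves the claim.

Let $\hat y_k$ be the point associated with $x_k$. Define

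$$z_k=G(x_k)-x_*,\qquad \Delta_k=z_k-z_{k-1},\qquad \mathcal E_k=s\big(E(\hat y_k)-E(x_*)\big),$$

with $\Delta_0=0$. Taking $z=x_*$ in (3.3) gives

$$\langle F_k,z_k\rangle\le-\mathcal E_k-\frac{\|z_k\|^2}{2\kappa}+\tfrac18\|F_k\|^2 . \tag{3.4}$$

Strong convexity gives $E(z)-E(x_*)\ge\frac12\|z-x_*\|_A^2$. With (2.1) and (3.1), it follows that

$$\mathcal E_k\ge\frac4\kappa\|\hat y_k-x_*\|^2\ge\frac2\kappa\|z_k\|^2-\tfrac1{16}\|F_k\|^2 . \tag{3.5}$$

Fix $k\ge1$, and write $\beta=\beta_{k-1}$ and $\gamma=1-\beta\in[q_0,q_1]$. Here $\beta_0$ may be any admissible value. The algorithm gives $\Delta_k=\beta\Delta_{k-1}+F_k$, and hence

$$2\langle F_k,\Delta_k\rangle=\|\Delta_k\|^2+\|F_k\|^2-\beta^2\|\Delta_{k-1}\|^2 .$$

Taking $z=\hat y_{k-1}$ in (3.3) gives

$$\begin{aligned}
\mathcal E_k-\mathcal E_{k-1}
&\le-\langle F_k,\Delta_k\rangle+\tfrac18\|F_k\|^2+\tfrac18\|F_k\|\,\|F_{k-1}\|\\
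&\le-\langle F_k,\Delta_k\rangle+\tfrac3{16}\|F_k\|^2+\tfrac1{16}\|F_{k-1}\|^2 .
\end{aligned}$$

Put $W_k=\mathcal E_k+\frac12\|\Delta_k\|^2+\frac18\|F_k\|^2$. Since $1-\beta^2\ge\gamma$, the last two displays imply

$$W_k-W_{k-1}\le-\tfrac\gamma2\|\Delta_{k-1}\|^2-\tfrac3{16}\|F_k\|^2 . \tag{3.6}$$

To obtain a rate, we add a multiple of $X_k=\langle z_k,\Delta_k\rangle$. We have

$$X_k-X_{k-1}=\langle z_k,F_k\rangle-\gamma\langle z_k,\Delta_{k-1}\rangle+\langle\Delta_k,\Delta_{k-1}\rangle .$$

The first term is bounded by (3.4). The second is at most $\|z_k\|^2/(4\kappa)+\kappa\gamma^2\|\Delta_{k-1}\|^2$. Since $\|\Delta_k\|^2\le2\|\Delta_{k-1}\|^2+2\|F_k\|^2$, the third is at most

$$-\|\Delta_k\|^2+\tfrac72\|\Delta_{k-1}\|^2+3\|F_k\|^2.$$

Consequently,

$$X_k-X_{k-1}\le-U_k+\big(\tfrac72+\kappa\gamma^2\big)\|\Delta_{k-1}\|^2+\tfrac{13}4\|F_k\|^2, \tag{3.7}$$

where

$$U_k=\mathcal E_k+\frac{\|z_k\|^2}{4\kappa}+\|\Delta_k\|^2+\tfrac18\|F_k\|^2 .$$

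Let $V_k=W_k+\eta X_k$. The choice of $\eta$ ensures that $\eta(\frac72+\kappa\gamma^2)\le\frac\gamma2$ and $\frac{13}4\eta\le\frac3{16}$. Thus (3.6) and (3.7) give

$$V_k+\eta U_k\le V_{k-1}.$$

Also $\eta\le1/(20\sqrt\kappa)$, so $|\eta X_k|\le\frac1{40}(\|z_k\|^2/\kappa+\|\Delta_k\|^2)$. With (3.5), this shows that

$$\frac{\|z_k\|^2}\kappa+\tfrac1{16}\|F_k\|^2\le V_k\le U_k\qquad(k\ge0).$$

It follows that $V_k\le(1+\eta)^{-k}V_0$. By (3.4),

$$V_0\le-\langle F_0,z_0\rangle+\tfrac14\|F_0\|^2\le\tfrac12\|z_0-F_0\|^2=\tfrac12\|x_0-x_*\|^2 .$$

Finally,

$$\|x_k-x_*\|^2\le(\|z_k\|+\|F_k\|)^2\le(\kappa+16)V_k\le17\kappa V_k,$$

which proves (3.2). For the stated $q_0$ and $q_1$, we have $\eta=1/(40\sqrt\kappa)$ and $\log(1+\eta)\ge1/(41\sqrt\kappa)$. This gives the last assertion. ∎

*Remark 3.3.* The next two propositions delimit the theorem. The first uses the classical tridiagonal example of optimization [14] to show that the order $\sqrt\kappa$ cannot be improved. The second realizes the cycle of Mai and Johansson [12] within Problem SL. It shows that unmodified depth-one Anderson acceleration of RAS has no global guarantee on this class.

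**Proposition 3.4.** *For every $n\ge2$, there is a linear instance of Problem SL with $\omega=2$, $\Lambda=1$, and $\kappa=(n+1)^2$ for which Algorithm RAS has convergence factor $\cos(\pi/\sqrt\kappa)$. Any method that starts at zero and forms linear combinations of earlier points and their images under $g$ needs more than $(\sqrt\kappa-1)/2$ sweeps to reduce the Euclidean error by a factor of three.*

*Proof.* Take $A=\operatorname{tridiag}(-1,2,-1)$, $\Omega_i=\{i\}$, $\Phi_1(t)=-t$, and $\Phi_j=0$ for $j>1$. Then $T^\circ=0$. The eigenvalues of $A$ lie in $[4/(n+1)^2,4]$, which gives the stated constants. The matrix $T=I-A/2$ has spectral radius $\cos(\pi/(n+1))$.

After $k$ sweeps, every available vector is supported in the first $k$ nodes. Since $x_*(j)=1-j/(n+1)$, the squared relative error for $k\le n/2$ is at least

$$\frac{\sum_{l=1}^{n-k}l^2}{\sum_{l=1}^nl^2}\ge\Big(\frac{n-k}n\Big)^3\ge\frac18 .\qquad∎$$

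**Proposition 3.5.** *There is an instance of Problem SL with $n=2$ on which unconstrained depth-one Anderson acceleration of $g$ enters a cycle of period four.*

*Proof.* Take $a_{11}=a_{22}=1$, $a_{12}=a_{21}=-0.9$, $\Omega_i=\{i\}$, and $\Phi_j(t)=0.9|t|$. On the invariant line of vectors $(t,t)$, the residual is $-(t+9\operatorname{sign}t)/10$ for $|t|\ge1$, and the Anderson steps are secant steps.

Put $\theta=\sqrt5-2$ and start from $t=1+10\theta$. The first sweep gives $9\theta>1$. Two distinct points greater than one have secant zero $-9$. The points $9\theta$ and $-9$ have secant zero $9(\theta-1)/(\theta+3)=-9\theta$. By symmetry, the iterates repeat $9\theta,-9,-9\theta,9$. ∎

## 4. Practical considerations.

*The parameters.* The weight $\pi$ and the points $u$ and $\hat y$ occur only in the analysis. The algorithm needs an upper bound for $\omega\Lambda^2$ and, for the accelerated rate, the order of magnitude of $\kappa$. Once (3.1) holds, a poor choice of $q_0$ and $q_1$ affects the rate but cannot destroy global convergence. The constants in (3.1) are large and have not been optimized. The theorem establishes an order of complexity, and we make no claim that these parameter values are efficient at moderate problem sizes.

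*Unconstrained steps of any depth.* Ordinary Anderson extrapolation can be inserted without losing the guarantee. Define a *cycle* as follows.

1. Run $K$ steps of Algorithm CAA. Let $y^0=x_0,\dots,y^N=x_K$, with $N=K(J+1)$, be the successive evaluation points, including a final evaluation at $x_K$.
2. For any depth $m\le N$, minimize $\|\sum_{t=N-m}^N\alpha_tf(y^t)\|_2$ subject only to $\sum_t\alpha_t=1$. Put $\bar x=\sum_t\alpha_ty^t$.
3. Restart from $\bar x$ if $\|f(\bar x)\|_2\le\|f(x_K)\|_2$, and from $x_K$ otherwise.

**Corollary 4.1.** *Under the hypotheses of Theorem 3.1, put $B=642\,c_e\Lambda^2\kappa^{3/2}$. Each cycle multiplies $\|f\|_2$ by at most $B(1+\eta)^{-K/2}$. With $K=\lceil4\log B/\log(1+\eta)\rceil$, a relative residual $\epsilon<1$ is reached in $O(\eta^{-1}\log(B/\epsilon))$ steps from every initial point. If $g$ is affine and $m=N$, each cycle returns the $N$th GMRES iterate for $x-g(x)=0$.*

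*Proof.* Taking $z=x_*$ in (2.3) and solving the resulting quadratic inequality gives

$$\|y-x_*\|\le\big(64\kappa+\sqrt{28\cdot64\,\omega\kappa}\big)\Lambda^2\|f(y)\|\le107\Lambda^2\kappa\|f(y)\| .$$

Also $\|f(y)\|\le2\|y-x_*\|$. Together with (3.2) and the acceptance test, these inequalities prove the first assertion. For the stated $K$, the factor per cycle is at most $1/B$, which proves the second.

Suppose that $f(y)=f(x_0)-M(y-x_0)$ for a matrix $M$. Each $y^{t+1}-x_0$ is a combination of $f(y^0),\dots,f(y^t)$ with a nonzero last coefficient. By induction, $y^t-x_0=p_t(M)f(x_0)$ for $t\ge1$, where $p_t$ has degree exactly $t-1$. The affine hull of the $y^t$ is therefore $x_0$ plus the $N$th Krylov subspace. The point $\bar x$ minimizes the residual over this set, which contains $x_K$, so it is accepted. ∎

Thus the equivalence with GMRES found in [23] is retained on linear problems, without a nonstagnation assumption.

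## 5. Application to elliptic problems.

Let the nodes be $\{1,\dots,n_1\}^d$, with mesh size $h=1/(n_1+1)$. Assign symmetric coefficients $c_{jl}\in[1,\bar c]$ to the nearest-neighbor edges of $\mathbb Z^d$, and put

$$(Az)(j)=\sum_{l\sim j}c_{jl}\,(z(j)-z(l)),$$

with $z=0$ outside the grid. No smoothness of the coefficients is assumed.

Partition the grid into cubes $D_i$ with $M$ nodes per side. Let $\Omega_i$ contain the grid nodes within distance $p$ of $D_i$, where $1\le p\le M/3$ and distances are in the maximum norm. Write $H=Mh$ and $\delta=ph$. In this section, $c$ and $C$ denote positive constants depending only on $d$ and $\bar c$.

**Theorem 5.1.** *In this setting there are $s$ and $J$, depending only on $d$ and $\bar c$, with the following property. For all proper closed convex $\Phi_j$, all $x_0$, and $0<\epsilon<1$, Algorithm CAA with $q_1=2q_0=\sqrt{H\delta}$ attains relative Euclidean error $\epsilon$ within*

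$$\frac C{\sqrt{H\delta}}\,\log\frac1{h\epsilon}$$

*sweeps.*

*Proof.* Take $e=\mathbf 1+A^{-1}\mathbf 1/\|A^{-1}\mathbf 1\|_\infty$. Then $\mathbf 1\le e\le2\cdot\mathbf 1$ and $Ae>0$. The result follows from Theorem 3.1 and two claims.

*Claim 1.* One can take $\omega=2^d$ and $C_0^2=C/(H\delta)$, and $c_e\le Ch^{-1-d/4}$.

*Claim 2.* $\|(I-T^\circ)^{-1}\|_\infty\le C$. Hence one can take $\Lambda\le2C$.

For Claim 1, color the cubes by the parities of their positions. Distinct subdomains of the same color have no common nodes or connecting edges, so $\omega=2^d$ is admissible.

The splitting estimate is the small-overlap argument of Dryja and Widlund [7]. Take a tensor-product partition of unity $\theta_i$ supported in $\Omega_i$, whose one-dimensional factors have slopes at most $1/p$ and vary only in bands of width $O(p)$ around the cuts. On a grid line segment of $M$ nodes,

$$\max z^2\le\frac2M\sum z^2+2M\sum_{\rm edges}(z(j)-z(l))^2 .$$

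Apply the product rule, and sum this inequality over the bands. The result is

$$\sum_i\|\theta_i\circ z\|_A^2\le C\Big(1+\frac Mp\Big)\|z\|_A^2+\frac C{pM}\|z\|_2^2\le\frac C{H\delta}\|z\|_A^2,$$

where the last step uses the discrete Friedrichs inequality $\|z\|_2\le h^{-1}\|z\|_A$. That inequality also gives $\|A^{-1}\mathbf 1\|_\infty\le h^{-2-d/2}$, and hence the bound on $c_e$.

For Claim 2, consider the walk $\xi_t$ on $\mathbb Z^d$ that moves from $j$ to a neighbor $l$ with probability $c_{jl}/(4d\bar c)$ and otherwise stays at $j$. It is reversible, and its holding and neighbor probabilities are bounded below. Volume doubling and the Poincaré inequality hold by comparison with the unweighted lattice. Delmotte's theorem [5] therefore gives

$$c\,t^{-d/2}\exp(-C|j-l|^2/t)\le\mathbb P_j(\xi_t=l)\le C\,t^{-d/2}\exp(-c|j-l|^2/t) \tag{5.1}$$

whenever $t\ge1$ and the graph distance from $j$ to $l$ is at most $t$.

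A *stage* starting in $D_i$ ends at the first time, possibly immediately, at which the walk is outside $\Omega_i\cap O$. Call it *complete* if it ends at a grid node outside $\Omega_i$. In that case a new stage starts there. Harmonic extension is expectation at the exit point, so $((T^\circ)^k\mathbf 1)(j)$ is the probability that the first $k$ stages from $j$ are complete. A complete stage moves the walk a distance greater than $p$, and the walk stays in $O$ before the stage ends.

We need two consequences of (5.1). First, since $M\ge3p$, every grid node has at least $p^d$ nodes outside $O$ within distance $2p$. The lower bound at $t=2dp^2$ shows that the walk is then outside $O$ with probability at least $c$. By repetition, there is a $t_1\le Cp^2$ such that the probability of remaining in $O$ through time $t_1$ is at most $1/4$.

Second, the upper bound gives $\mathbb E|\xi_t-\xi_0|^2\le Ct$. Choose $t_0=\lfloor cp^2\rfloor$ so that, from every starting point,

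$$\mathbb P(|\xi_t-\xi_0|\ge p/2)\le\tfrac14\qquad(t\le t_0).$$

Let $a$ be the probability of moving farther than $p$ by time $t_0$. The strong Markov property gives $\frac34a\le\mathbb P(|\xi_{t_0}-\xi_0|\ge p/2)\le\frac14$. Thus, conditionally on the past, a stage is both complete and of duration at most $t_0$ with probability at most $1/3$.

Let $N_k$ count such stages among the first $k$. Then $\mathbb E\,2^{N_k}\le(4/3)^k$. If $k$ stages are completed by time $t_1$, then $N_k\ge k-m_0$, where $m_0=t_1/(t_0+1)\le C$. If they are completed later, the walk has remained in $O$ through time $t_1$. Markov's inequality now yields

$$\|(T^\circ)^k\|_\infty\le\tfrac14+2^{m_0}(2/3)^k .$$

The right side is at most $1/2$ for some $k=k_1\le C$. Since $\|T^\circ\|_\infty\le1$, the Neumann series gives $\|(I-T^\circ)^{-1}\|_\infty\le2k_1$. ∎

*Remark 5.2.* Linear diagonal terms can be moved between $A$ and the $\Phi_j$. Theorem 3.1 therefore also applies to nonlinearities with slopes bounded below by $-b_j$, provided $A-\operatorname{diag}(b_j)$ is positive definite. Its constants then refer to that matrix. This covers the Bratu problem of [23] after the exponential is continued along its tangent above a level $U$ for which $\lambda\exp(U)$ is below the smallest eigenvalue of the discrete negative Laplacian. The transonic-flow problem of [23] lies outside our assumptions.

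## 6. Concluding summary.

For semilinear systems with a symmetric positive definite M-matrix and a maximal monotone diagonal nonlinearity, Theorem 2.2 supplies a variational description of nonlinear RAS. In one fixed inner product, the residual is a negative subgradient up to an error quadratic in its size.

Theorem 3.1 converts this description into global acceleration. When $\omega$ and $\Lambda$ are bounded, a constrained depth-one Anderson method applied to anchored sweeps needs order $\sqrt\kappa$ sweeps, up to a logarithm, uniformly over all such nonlinearities. No linear combination of sweeps improves that order in the worst case. Safeguarded Anderson steps of any depth can be added, and Theorem 5.1 verifies the hypotheses for elliptic grid problems with cubic subdomains and overlap at most $H/3$.

The analysis assumes exact subdomain solves and no coarse grid. It does not treat general nonsymmetric matrices or nonlinear dependence on the gradient. It also leaves open whether the anchored inner iteration can be replaced by a single sweep.
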